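# Simultaneous Rank Tests Based on Pairwise Ranking Under Unequal Variances With Many Treatments

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Wilcoxon test does not hold its level when two populations with a common center differ in scale. We show that the Steel–Dwass procedure, which applies this test to all pairs of $g$ samples, can nevertheless recover its familywise level as $g$ grows. Consider a balanced one-way layout with $n$ observations per group and symmetric log-concave errors, and let $g\to\infty$ with $(\log g)^3=o(n)$. The supremum of the familywise error rate over all locations and all scales converges to the nominal level $\alpha$ if $\alpha\le0.08$, or if the errors are normal and $\alpha\le1/2$. Under the global null hypothesis the same is true of the weighted statistic of Mansouri and Zhang. In contrast, the error rates of overall ranking and least squares tend to one for every fixed nonconstant pattern of scales. For other symmetric errors satisfying a mild regularity condition, we give a criterion which, apart from boundary cases, decides whether the worst-case rate tends to $\alpha$ at small levels or to one. The property fails with two unequal sample sizes and for treatments versus control. It extends to analysis of covariance with bounded random covariates, under the global null hypothesis and with $n\to\infty$ taken first.

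**Key Words:** Behrens–Fisher problem; Steel–Dwass test; Multiple comparisons; Familywise error rate.

## 1 Introduction

All-pairs comparisons by ranks may use a separate ranking for each pair of samples (Steel, 1960; Dwass, 1960; Critchlow and Fligner, 1991) or one overall ranking (Dunn, 1964). Mansouri and Zhang (2018) carried the first method over to analysis of covariance and introduced a weighted estimate of the rank scale. One of their simulations had six normal groups with variances $(1,1,2,2,4,4)$. With 15 observations per group and nominal level 0.05, the familywise error rate (FWER) was 0.056 for their weighted pairwise statistic, 0.077 for overall ranking and 0.099 for least squares. None of these tests was designed for unequal variances. This article asks whether the advantage of pairwise ranking is real, and what becomes of it when there are many treatments.

The two-sample theory is discouraging. Unequal scales change the level of the Wilcoxon test (Pratt, 1964), and for equal sample sizes they always increase its asymptotic variance, by a factor of up to $3/2$. Birnbaum and Klose (1957) bounded this variance in general, and Johnson (1975) did so for symmetric shift alternatives. The usual remedy is to change the statistic by estimating its true variance; see Fligner and Policello (1981), Brunner and Munzel (2000) and, for simultaneous inference, Konietschke, Hothorn and Brunner (2012). Akritas and Papadatos (2004) studied omnibus tests with many heteroscedastic groups. We know of no result on the worst-case FWER of unmodified pairwise ranking with many such groups.

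Our main result, Theorem 3, is that in balanced layouts with symmetric log-concave errors, at levels up to 0.08, equal variances become least favorable as the number of groups grows. The reason is that a Wilcoxon statistic is asymptotically a difference of two independent terms, one from each sample. The level of one test depends on the sum of their variances. The largest statistic among many groups depends on the sum of their *standard deviations*. We prove that a change of scale, which raises the first sum, lowers the second. This disposes of pairs with clearly different scales. Pairs whose log scales differ by order $(\log g)^{-1/2}$ need a separate comparison inequality for Poisson processes.

The extreme-value framework is known. The limit law of the range is due to Gumbel (1947), and the local scaling we use is that of Brown and Resnick (1977), Hüsler and Reiss (1989) and Kabluchko (2011). Maxima over two marked Poisson processes arise for identically distributed groups in Demichel, Fermin and Soulier (2015) and Kim (2019), and our Lemma 2(a) is a decoupling bound of the kind Kim uses. The new tools are Theorem 1 and Lemma 2(b). The conclusion resembles Hayter's (1984) theorem that balance is least favorable for the Tukey–Kramer method, although there each statistic is correctly standardized.

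Section 2 defines the tests. Section 3 states the results, and Section 4 evaluates them for normal errors. Section 5 concludes, and the Appendix contains the proofs.

## 2 Problem Formulation and Pairwise Tests

Let
$$Y_{ik}=\mu_i+\sigma_i\varepsilon_{ik},\qquad i=1,\dots,g;\ k=1,\dots,n, \tag{1}$$
where the errors are independent with cdf $F$ and a density $f$ symmetric about zero. We assume throughout that $zf(z)$ has bounded variation on $(0,\infty)$. This holds for Student densities and finite scale mixtures of normals. It also holds for every symmetric log-concave density, since $e^uf(e^u)$ is then log-concave and integrable. The hypotheses are $H_{ij}:\mu_i=\mu_j$, and the scales $\sigma_i>0$ are unrestricted.

Rank samples $i$ and $j$ together and use the Wilcoxon scores $\text{rank}/(2n+1)$. With $\bar a_{i,ij}$ and $\bar a_{j,ij}$ the two mean scores, put
$$T_{ij}=\frac{\bar a_{i,ij}-\bar a_{j,ij}}{(2\hat s_{ij}^2/n)^{1/2}} .$$
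We consider three choices of $\hat s_{ij}^2$, the last two named as in Mansouri and Zhang (2018).

1. SD: the sample variance of the $2n$ scores, which gives the Steel–Dwass test.
2. PWR: the within-sample mean square of these scores.
3. PWR_W: the average of the PWR mean squares over all pairs.

Each test rejects $H_{ij}$ if $|T_{ij}|>q/\sqrt2$, where $q$ is the upper $\alpha$-quantile of the range of $g$ independent standard normal variables. Define
$$W_{g,n}=\sup_{\sigma_1,\dots,\sigma_g}P\{\text{some }H_{ij}\text{ is rejected}\}\quad\text{when }\mu_1=\dots=\mu_g .$$

For SD and PWR, the statistic of a true hypothesis does not depend on the locations. Hence $W_{g,n}$ is also the supremum of the FWER over all locations and scales, and our results give control in the strong sense.

For PWR_W the restriction to the global null hypothesis is needed even with equal scales. Take $g=3$, uniform errors, $\mu_1=\mu_2$, and a third population whose support is disjoint from theirs. The three mean squares tend to $1/12$, $1/48$ and $1/48$, so $T_{12}$ tends to $N(0,2)$ and the FWER at $\alpha=0.05$ tends to about 0.0975. Thus the strong control asserted for PWR_W by Mansouri and Zhang does not hold at fixed alternatives.

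## 3 Asymptotic Familywise Error Rate

Unless stated otherwise, $F$ and $\alpha\in(0,1)$ are fixed and
$$g\to\infty,\qquad (\log g)^3/n\to0 . \tag{2}$$
With norm and inner product taken in $L^2(F)$, define
$$\psi_\delta(z)=\sqrt{12}\,\{F(e^\delta z)-\tfrac12\},\qquad v(\delta)=\|\psi_\delta\|,\qquad r(\delta)=\langle\psi_\delta,\psi_0\rangle .$$
If $\sigma_i/\sigma_j=e^\delta$, the two samples contribute standard deviations $v(\delta)$ and $v(-\delta)$ to $\sqrt2\,T_{ij}$, and $v(0)=1$. The behavior near $\delta=0$ is governed by
$$\kappa^2=12E\{\varepsilon f(\varepsilon)\}^2,\quad c=12E[\{F(\varepsilon)-\tfrac12\}\varepsilon f(\varepsilon)],\quad \rho=c/\kappa,\quad \tau=(1-\rho^2)^{1/2}.$$

**Theorem 1.** *If $f$ is symmetric and log-concave, then for every $\lambda=e^\delta$,*
$$(2\lambda+1)\,v(\delta)^2+\lambda(\lambda+2)\,v(-\delta)^2\le6\lambda, \tag{3}$$
*with equality for the uniform and Laplace densities. Moreover,*
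$$\{v(\delta)+v(-\delta)\}^2\le4-\frac{2(\lambda-1)^2}{(2\lambda+1)(\lambda+2)}\qquad\text{and}\qquad\rho^2\ge\tfrac34. \tag{4}$$

Let $Z$ have cdf $e^{-1/z}$ on $(0,\infty)$. In terms of modified Bessel functions, put
$$L(s)=Ee^{-sZ}=2\sqrt s\,K_1(2\sqrt s),\qquad\text{so that}\qquad -L'(s)=2K_0(2\sqrt s).$$
Define $s_\alpha$ by $L(s_\alpha)=1-\alpha$. The ratio $-L'/L$ is decreasing, because $L$ is log-convex, and it tends to infinity as $s\downarrow0$, because $EZ=\infty$. For $1<p\le2$ with $2p\tau^2<1$, put
$$k_p=\frac1{p-1}\max\Big\{1,\frac{p\tau^2}{1-2p\tau^2}\Big\}.$$

**Theorem 2.** *Under (1) and (2), the following hold for each of SD, PWR and PWR_W.*

*(a) If $v(\delta)+v(-\delta)>2$ for some $\delta$, in particular if $\rho^2<1/2$, then $W_{g,n}\to1$.*

*(b) Suppose that $v(\delta)+v(-\delta)<2$ for all $\delta\ne0$ and that $\rho^2>1/2$. Then $\limsup W_{g,n}\le\alpha/(2\rho^2-1)$. Furthermore $W_{g,n}\to\alpha$ if*
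$$-L'(s_\alpha)/L(s_\alpha)>k_p \tag{5}$$
*for some $p$ as above, which is the case for all sufficiently small $\alpha$.*

**Theorem 3.** *Assume (1) and (2). If $f$ is symmetric and log-concave and $\alpha\le0.08$, or if $f$ is normal and $\alpha\le1/2$, then*
$$W_{g,n}\to\alpha$$
*for each of SD, PWR and PWR_W.*

The scales in this theorem may depend on $g$ and $n$ in any way, and their ratios need not be bounded.

For comparison, the least squares test rejects $H_{ij}$ when $|\bar Y_i-\bar Y_j|/(2\,\mathrm{MSE}/n)^{1/2}>q/\sqrt2$, where MSE is the within-group mean square of all $g$ samples. The overall ranking test applies the same rule to the ranks of all $gn$ observations.

**Theorem 4.** *Assume (1), (2) and the global null hypothesis, with $f$ symmetric and log-concave. Suppose that the scales take $m\ge2$ fixed distinct values in fixed positive proportions $p_1,\dots,p_m$. Then, for every $\alpha$, the FWER of SD, PWR and PWR_W converges to*
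$$1-\prod_{l=1}^mL(p_l^2s_\alpha)<\alpha,$$
*while the FWER of the least squares and overall ranking tests converges to one.*

### 3.1 Unequal Sample Sizes and Treatments versus Control

Both the balance of the design and the comparison of all pairs matter. For unequal sample sizes, SD is the Wilcoxon statistic standardized by its null mean and variance, with critical value $q/\sqrt2$. For comparisons with control group $g$, the critical value for $|T_{ig}|$ is the upper $\alpha$-quantile of $\max_{i<g}|N_i-N_g|/\sqrt2$, with $N_i$ independent standard normal.

**Theorem 5.** *Assume (2) and the global null hypothesis, and let $F$ be as in Section 2.*

*(a) Suppose that half of the groups have size $n$ and half have size $n'$, where $n'/n$ has a finite positive limit other than one. There is a fixed ratio of scales between the halves for which the FWER of SD tends to one.*

*(b) In the balanced layout, suppose that the treatments have scale $e^\delta\sigma_g$ with $\delta>0$ fixed. Then the FWER of the SD comparisons with the control tends to one.*

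### 3.2 Analysis of Covariance

Add a term $x_{ik}^T\beta$ to (1). The statistics of Mansouri and Zhang (2018) rank the aligned observations $Y_{ik}-x_{ik}^T\hat\beta$ within each pair. The scores are regressed on an intercept, the group indicator and the covariates. The coefficient of the indicator is then studentized by the residual mean square of the pair (PWR) or by the average of these mean squares (PWR_W).

**Theorem 6.** *Assume the global null hypothesis. Let the $x_{ik}$ be bounded, independent and identically distributed, and independent of the errors, with nonsingular covariance matrix. Suppose that $\sqrt n(\hat\beta-\beta)=O_p(1)$ for each fixed $g$ and each choice of scales. If $f$ and $\alpha$ are as in Theorem 3, then for the aligned PWR and PWR_W tests,*
$$\lim_{g\to\infty}\ \sup_{\sigma_1,\dots,\sigma_g}\ \lim_{n\to\infty}\mathrm{FWER}=\alpha .$$

## 4 Numerical Illustration

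The figures in this section come from formulas, not simulation. For normal errors,
$$v(\delta)^2=\frac6\pi\arcsin\frac{\sigma_i^2}{\sigma_i^2+\sigma_j^2},\qquad \rho^2=\frac{3\sqrt3}{2\pi}\approx0.827 .$$
Table 1 shows the two opposing effects of unequal variances.

**Table 1.** Normal errors.

| $\sigma_i^2/\sigma_j^2$ | 1 | 2 | 4 | 9 | $\infty$ |
|---|---|---|---|---|---|
| Limiting variance of $T_{ij}$ | 1 | 1.021 | 1.078 | 1.165 | 1.500 |
| $\{v(\delta)+v(-\delta)\}/2$ | 1 | 0.993 | 0.975 | 0.950 | 0.866 |

If the pattern $(1,1,2,2,4,4)$ is repeated over many groups and $\alpha=0.05$, Theorem 4 gives the limit $1-L(s_\alpha/9)^3\approx0.025$ for pairwise ranking, against one for its two competitors.

A union bound cannot explain this. With two equally frequent scales and $n\to\infty$ first, the expected number of false rejections is $g^{e_0+o(1)}$, where $e_0=2-4/\{v(\delta)^2+v(-\delta)^2\}>0$. It diverges although the FWER stays below $\alpha$ in the limit.

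The theorems do not give control for small $g$. Let $n\to\infty$, and then let one scale tend to zero while the others are equal. The comparisons with that group become independent and alone have error rate $1-\{2\Phi(q/\sqrt3)-1\}^{g-1}$. This is 0.096 for $g=6$ and $\alpha=0.05$, and it decays only as $g^{-1/3+o(1)}$.

Some restriction on $f$ is also necessary. Take $F=0.9\,N(0,1)+0.1\,N(0,\lambda^4)$ and $e^\delta=\lambda\to\infty$. Then $v(\delta)^2\to3(0.9^3+0.1)$ and $v(-\delta)^2\to3(0.1)(0.9)^2$, so $v(\delta)+v(-\delta)$ tends to about 2.07. Theorem 2(a) therefore applies to this contaminated normal law for every large fixed $\lambda$.

## 5 Concluding Remarks and Summary

In balanced layouts with symmetric log-concave errors and many treatments, the unmodified Steel–Dwass test asymptotically controls the FWER at levels up to 0.08, whatever the scales. Overall ranking and least squares fail for any fixed mixture of scales. The advantage observed by Mansouri and Zhang thus has a counterpart for large $g$. In this limit it comes from pairwise ranking itself, since all three scale estimates give the same result.

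We have not determined the largest levels for which Theorem 3 holds, its rate of convergence, or the boundary cases of Theorem 2.

## Appendix

Put $\theta_i=\log\sigma_i$, $b=\Phi^{-1}(1-1/g)$ and $h=g\Phi'(b)$, so that $b\sim h\sim(2\log g)^{1/2}$. Let $G$ be the cdf of $|\varepsilon|$, and write $G_\lambda(z)=G(\lambda z)$ with $\lambda=e^\delta$.

By symmetry, $v(\delta)^2=3\int G_\lambda^2\,dG$ and $r(\delta)=3\int GG_\lambda\,dG$. Integration by parts gives $v(-\delta)^2=3\int G^2dG_\lambda=3-2r(\delta)$. With $u=r(\delta)-1$ and $w=\|\psi_\delta-\psi_0\|^2$, it follows that
$$v(\delta)^2=1+2u+w,\qquad v(-\delta)^2=1-2u,\qquad r(\delta)+r(-\delta)=2-w/2. \tag{A1}$$
Since $zf(z)$ is bounded, dominated convergence gives
$$u=c\delta+o(\delta),\qquad w=\kappa^2\delta^2+o(\delta^2)\qquad(\delta\to0). \tag{A2}$$
The function $v$ is continuous and nondecreasing, with limits $0$ and $\sqrt3$. For $\delta>0$ we have $v(\delta)>1$, and for $\delta\neq0$ we have $w>0$.

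*Proof of Theorem 1.* Inequality (3) is unchanged by $\lambda\mapsto1/\lambda$, so let $\lambda\ge1$. The density of $|\varepsilon|$ is nonincreasing, so $\lambda G-G_\lambda\ge0$. It is log-concave, so its hazard rate is nondecreasing, and therefore $(1-G)\,dG_\lambda\ge\lambda(1-G_\lambda)\,dG$. Hence
$$\int(\lambda G-G_\lambda)\{(1-G)\,dG_\lambda-\lambda(1-G_\lambda)\,dG\}\ge0 .$$
The integral vanishes for the uniform and Laplace laws.

Put $I_0=\int G_\lambda dG$, $I_1=\int GG_\lambda dG$ and $I_2=\int G_\lambda^2dG$. Integration by parts gives $\int G(1-G)dG_\lambda=2I_1-I_0$ and $\int G_\lambda(1-G)dG_\lambda=I_2/2$. The inequality becomes
$$\lambda(2I_1-I_0)-\tfrac12I_2-\lambda^2(\tfrac12-I_1)+\lambda(I_0-I_2)\ge0 .$$
The terms in $I_0$ cancel. Substituting $3I_2=v(\delta)^2$ and $6I_1=3-v(-\delta)^2$ gives (3).

By (3) and the Cauchy–Schwarz inequality,
$$\{v(\delta)+v(-\delta)\}^2\le\frac{6\lambda}{2\lambda+1}+\frac6{\lambda+2},$$
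which is the first part of (4). By (A1), inequality (3) reads $(\lambda-1)^2-2u(\lambda^2-1)+(2\lambda+1)w\le0$. Dividing by $\delta^2$ and using (A2) gives $3\kappa^2\le4c-1\le4c^2$, so $\rho^2\ge3/4$. ∎

For a Brownian bridge $B$, define
$$X(\delta)=\sqrt{12}\int B\{F(e^{-\delta}z)\}\,dF(z).$$
Its covariance function is $\langle\psi_\delta,\psi_{\delta'}\rangle$, because
$$\psi_\delta(y)=-\sqrt{12}\int[1\{y\le e^{-\delta}z\}-F(e^{-\delta}z)]\,dF(z). \tag{A3}$$
Let $X_1,\dots,X_g$ be independent copies of $X$, and put
$$D_{ij}=X_i(\theta_i-\theta_j)-X_j(\theta_j-\theta_i)=-D_{ji}.$$

We use the Borell–TIS inequality (Adler and Taylor, 2007, Theorem 2.1.1). If a centered separable Gaussian process has bounded paths and variances at most $a^2$, the supremum of its modulus has finite mean and exceeds that mean by $x$ with probability at most $e^{-x^2/(2a^2)}$.

**Lemma 1.** *(a) For each $\gamma>0$, with probability tending to one, $|X_i(\delta)|\le\{v(\delta)+\gamma\}b$ for all $i\le g$ and all real $\delta$.*

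*(b) Under (2) and the global null hypothesis, the data and the $X_i$ can be coupled so that, for each of the three statistics, $\max_{i\ne j}|\sqrt2\,T_{ij}-D_{ij}|=o_p(1/b)$ uniformly in the scales.*

*Proof.* (a) Divide the line into finitely many intervals on each of which $v$ varies by at most $\gamma/2$. On such an interval, $\sup|X|\le\sqrt{12}\,E\|B\|_\infty+(b+1)\sup v$ except with probability $e^{-(b+1)^2/2}=o(1/g)$. Take a union bound over intervals and groups.

(b) Take $\mu_i=0$. Let $F_i$ and $\hat F_i$ be the true and empirical cdfs of sample $i$, and put
$$U_{ij}=\int\hat F_j\,d\hat F_i,\qquad \Delta_{ij}=\int(\hat F_j-F_j)\,d(\hat F_i-F_i).$$
With $\delta=\theta_i-\theta_j$,
$$\hat D_{ij}:=\sqrt{12n}\,(U_{ij}-\tfrac12)=n^{-1/2}\sum_k\{\psi_\delta(\varepsilon_{ik})-\psi_{-\delta}(\varepsilon_{jk})\}+\sqrt{12n}\,\Delta_{ij}.$$

By the Dvoretzky–Kiefer–Wolfowitz inequality, $\max_j\|\hat F_j-F_j\|_\infty\le(\log g/n)^{1/2}$ except with probability $2/g$. Given a sample $j$ satisfying this bound, Hoeffding's inequality shows that $|\Delta_{ij}|>3\log g/n$ has probability at most $2g^{-9/2}$. Thus
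$$\max_{i\ne j}|\Delta_{ij}|=O_p(\log g/n). \tag{A4}$$

By Komlós, Major and Tusnády (1975), a uniform empirical process $\mathbb E_n$ can be coupled with a bridge so that $P\{\sqrt n\|\mathbb E_n+B\|_\infty>C\log n+x\}\le Ce^{-x/C}$ for an absolute constant $C$. Apply this independently in each group. By (A3), (A4) and (2),
$$\max|\hat D_{ij}-D_{ij}|=O_p\{(\log n+\log g)/\sqrt n\}=o_p(1/b).$$
In particular, $\max|\hat D_{ij}|=O_p(b)$ by (a).

The difference of mean scores is $2n(U_{ij}-\frac12)/(2n+1)$. The total sum of squares of the scores is $n(2n-1)/\{6(2n+1)\}$, and their between-sample sum of squares is at most $\hat D_{ij}^2/24$. So $12\hat s_{ij}^2=1+O_p(b^2/n)$ for all three estimates, uniformly over pairs. Hence $\max|\sqrt2\,T_{ij}-\hat D_{ij}|=O_p(b^3/n)=o_p(1/b)$. ∎

Put $x_i=h\{X_i(0)-b\}$ and $y_i=h\{-X_i(0)-b\}$. Since $1-\Phi$ is log-concave,
$$gP(x_i>x)=gP(y_i>x)\le e^{-x}\qquad\text{for all real }x. \tag{A5}$$
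The density of $x_i$ multiplied by $g$ is $\exp\{-bx/h-x^2/(2h^2)\}$, which converges to $e^{-x}$ in $L^1(-C,\infty)$ for every $C$.

The variables $\max x_i$ and $\max y_i$ converge to independent standard Gumbel variables, whose sum has cdf $L(e^{-t})$. With $t_\alpha=-\log s_\alpha$, therefore,
$$q=2b+\{t_\alpha+o(1)\}/h. \tag{A6}$$

For a probability measure $\nu$ on the line, let $\{(x_i,\vartheta_i,\xi_i)\}$ and $\{(y_j,\vartheta_j',\xi_j')\}$ be independent Poisson processes, each with intensity $e^{-x}dx\otimes\nu\otimes N(0,1)$. Define
$$M_\nu=\sup_{i,j}\{x_i+y_j+\tau d_{ij}(\xi_i+\xi_j')-d_{ij}^2/2\},\qquad d_{ij}=\vartheta_i-\vartheta_j'.$$

**Lemma 2.** *Let $\tau^2<1/2$ and $s=e^{-t}$. The following hold for every $\nu$.*

*(a) $P(M_\nu>t)\le1-L\{s/(1-2\tau^2)\}$.*

*(b) If $1<p\le2$, $2p\tau^2<1$ and $-L'(s)/L(s)\ge k_p$, then $P(M_\nu>t)\le1-L(s)$.*

*Proof.* (a) We have $\tau d(\xi+\xi')-d^2/2\le\tau^2\xi^2+\tau^2\xi'^2$. The variable $\max_i(x_i+\tau^2\xi_i^2)$ is standard Gumbel shifted by $\log Ee^{\tau^2\xi^2}=-\frac12\log(1-2\tau^2)$. The same holds for the second process.

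(b) The points $z_i=e^{x_i}$ have intensity $z^{-2}dz$, and $Z=\max z_i$ has Laplace transform $L$. For $\omega=(\vartheta',\xi')$ put
$$A_i(\omega)=\exp\{\tau(\vartheta_i-\vartheta')(\xi_i+\xi')-(\vartheta_i-\vartheta')^2/2\},\qquad S(\omega)=\sup_iz_iA_i(\omega).$$
Let $\Lambda$ be the integral of $S(\omega)$ against $\nu\otimes N(0,1)$. Conditioning on the first process and using convexity of the exponential gives
$$P(M_\nu\le t)=Ee^{-s\Lambda}\ge L(s)-sE\{e^{-sZ}(\Lambda-Z)\}. \tag{A7}$$

Fix $\omega$ and condition on $Z=z$. The mark of the largest point has law $\nu\otimes N(0,1)$, and the other points form an independent Poisson process restricted to $(0,z)$. Let $A$ be the multiplier $A_i(\omega)$ of the largest point, and let $\tilde A$ be an independent copy of it. Then
$$S^p\le(zA)^p+\sum_{z_i<z}\{(z_iA_i)^p-(zA)^p\}_+,$$
so that
$$E(S^p\mid Z=z)\le z^pEA^p+z^{p-1}E\int_0^1(a^p\tilde A^p-A^p)_+\,a^{-2}\,da .$$
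The integral is zero unless $\tilde A>A$. In that case it equals
$$\frac{\tilde A^p-pA^{p-1}\tilde A+(p-1)A^p}{p-1}\le\frac{(\tilde A^{p/2}-A^{p/2})^2}{p-1},$$
because $2(A\tilde A)^{p/2}\le pA^{p-1}\tilde A+(2-p)A^p$ by the weighted arithmetic–geometric mean inequality. By symmetry in $A$ and $\tilde A$, the expected integral is at most $\mathrm{Var}(A^{p/2})/(p-1)$.

Now use Young's inequality $S\le(1-1/p)z+S^p/(pz^{p-1})$ and average over $\omega$. Write $m_a=EA^a$, the expectation now including $\omega$. The mean of a conditional variance is at most the variance, so
$$E(\Lambda-Z\mid Z=z)\le-\frac{z(1-m_p)}p+\frac{m_p-m_{p/2}^2}{p(p-1)}. \tag{A8}$$

If $d$ is the difference of two independent draws from $\nu$, then
$$m_p=Ee^{-p(1-2p\tau^2)d^2/2}\le1,\qquad m_{p/2}=Ee^{-p(1-p\tau^2)d^2/4}.$$
Put $\gamma=\max\{1,(1-p\tau^2)/(2-4p\tau^2)\}$, so that $2\gamma-1=(p-1)k_p$. Jensen's inequality gives $m_{p/2}\ge m_p^\gamma$, and Bernoulli's inequality gives $m_p-m_p^{2\gamma}\le(2\gamma-1)(1-m_p)$. The right side of (A8) is therefore at most $(1-m_p)(k_p-z)/p$. By (A7),
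$$P(M_\nu\le t)\ge L(s)+\frac{s(1-m_p)}p\{-L'(s)-k_pL(s)\}\ge L(s).\qquad∎$$

**Lemma 3.** *Under the assumptions on $F$ in Theorem 2(b), for every real $t$ and every $\eta>0$,*
$$\limsup_{g\to\infty}\ \sup_\theta P\Big\{\max_{i\ne j}h(D_{ij}-2b)>t\Big\}\le\sup_\nu P(M_\nu>t-\eta).$$

*Proof.* Call $(i,j)$ an exceedance if $h(D_{ij}-2b)>t$. All estimates below are uniform in $\theta$.

*Step 1: decomposition.* Put $\ell(a)=e^af(e^a)$ and $\tilde B(a)=B\{F(e^a)\}+B\{F(-e^a)\}$. Then $X(\delta)=\sqrt{12}\int\tilde B(a-\delta)\ell(a)\,da$. The function $\ell$ is integrable and of bounded variation, so Fubini's theorem gives
$$X'(\delta)=\sqrt{12}\int\tilde B(a-\delta)\,d\ell(a).$$
This derivative is continuous and bounded by a constant times $\|B\|_\infty$. In particular, $r(\delta)=EX(\delta)X(0)$ is continuously differentiable.

The process $V(\delta)=X(\delta)-r(\delta)X(0)$ is continuously differentiable, independent of $X(0)$, and zero at $\delta=0$. By (A2), $\mathrm{Var}\,V'(0)=\kappa^2-c^2$. We may thus write $V_i'(0)=\kappa\tau\xi_i$, with $\xi_i$ standard normal and independent of $X_i(0)$. For $\delta=\theta_i-\theta_j$, (A1) gives
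$$h(D_{ij}-2b)=r(\delta)x_i+r(-\delta)y_j-hbw/2+h\{V_i(\delta)-V_j(-\delta)\}. \tag{A9}$$
Put $d=\kappa h\delta$.

*Step 2: localization.* Since $\tau^2<1/2$, we can choose $\gamma\in(0,1/4)$ so that $c_0=\{(1-\gamma)(1-2\gamma)\}^{-1}$ satisfies $c_0\tau^2<1/2$. Then choose $\delta_0>0$ so that, for $|\delta|\le\delta_0$ and large $g$,
$$|r(\delta)-1|\le\gamma,\qquad hbw\ge(1-\gamma)d^2,\qquad c_0\sup_{|\delta|\le\delta_0}\mathrm{Var}\,V'(\delta)<\kappa^2/2 .$$

The continuous function $v(\delta)+v(-\delta)$ tends to $\sqrt3$ at infinity, so its supremum over $|\delta|\ge\delta_0$ is less than 2. By Lemma 1(a), with probability tending to one there is no exceedance with $|\delta|\ge\delta_0$.

Let $\zeta_i=\sup_{|\delta|\le\delta_0}|V_i'(\delta)|/\kappa$. By the Borell–TIS inequality, $Ee^{c_0\zeta_i^2}<\infty$. For $|\delta|\le\delta_0$,
$$h|V_i(\pm\delta)|\le|d|\zeta_i\le(1-2\gamma)d^2/4+\zeta_i^2/(1-2\gamma).$$
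Put $J_i=x_i+c_0\zeta_i^2$, $J_j'=y_j+c_0\zeta_j^2$ and $\chi(x)=(1-\gamma)x+2\gamma x_+$. Since $r(\pm\delta)x\le\chi(x)$, equation (A9) gives
$$h(D_{ij}-2b)\le\chi(J_i)+\chi(J_j')-\gamma d^2/2. \tag{A10}$$

By (A5) and independence, the probability that some $J_i$ or $J_j'$ exceeds $C_1$ is at most $2e^{-C_1}Ee^{c_0\zeta_1^2}$. Outside this event, (A10) forces any exceedance to satisfy $|d|\le C_2$ and $J_i,J_j'>-C_2$, where $C_2$ depends only on $C_1$, $t$ and $\gamma$. Again by (A5),
$$gP(J_i>-C_2,\ x_i\le-C_3)\le e^{C_2}E\{e^{c_0\zeta_1^2};\ c_0\zeta_1^2>C_3-C_2\},$$
and likewise for $J_j'$ and $y_j$. The right side tends to zero as $C_3\to\infty$.

Choose $C_1$ and then $C_3$ large. Outside an event of arbitrarily small limiting probability, every exceedance then satisfies
$$|d|\le C_2,\qquad -C_3<x_i\le C_1,\qquad -C_3<y_j\le C_1. \tag{A11}$$

*Step 3: linearization.* Select the indices with $x_i>-C_3$ or $y_i>-C_3$. Their expected number is at most $2e^{C_3}$, and the selection is independent of the $V_i$. By continuity of $V'$, the maximum over selected indices of
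$$\sup_{|\delta|\le C_2/(\kappa h)}|V_i'(\delta)-V_i'(0)|$$
tends to zero in probability. By (A2) and (A9), uniformly over pairs satisfying (A11),
$$h(D_{ij}-2b)=x_i+y_j+\tau d(\xi_i+\xi_j)-d^2/2+o_p(1). \tag{A12}$$

*Step 4: Poisson approximation.* Record the point $(+,i,x_i,\xi_i)$ if $x_i>-C_3$, and the point $(-,i,y_i,\xi_i)$ if $y_i>-C_3$. For large $g$, the indices independently contribute at most one point each, with probability at most $\pi_g=2e^{C_3}/g$. By Le Cam's (1960) inequality, this process is within $g\pi_g^2$ in total variation of the Poisson process with the same mean measure.

By the convergence stated after (A5), replacing the rescaled densities of $x_i$ and $y_i$ by $e^{-x}$ costs a further $o(1)$ in total variation. Neither error involves $\theta$. Now map the label $i$ to $\kappa h\theta_i$. The result is the pair of processes defining $M_\nu$, restricted to first coordinates above $-C_3$, where $\nu$ is the empirical distribution of the $\kappa h\theta_i$. Together with (A11) and (A12), this proves the lemma. ∎

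*Proof of Theorem 2.* (a) Give half of the groups log scale $\delta$ and the rest log scale zero. The largest $D_{ij}$ between the halves is $\{v(\delta)+v(-\delta)+o_p(1)\}b$, whereas $q\sim2b$. Lemma 1(b) gives $W_{g,n}\to1$. By (A1) and (A2),
$$v(\delta)+v(-\delta)=2-\kappa^2(\rho^2-\tfrac12)\delta^2+o(\delta^2),$$
so this case occurs whenever $\rho^2<1/2$.

(b) By Lemma 1(b), (A6) and Lemma 3, for every $\eta>0$,
$$\limsup W_{g,n}\le\sup_\nu P(M_\nu>t_\alpha-\eta).$$
Apply Lemma 2(a) and let $\eta\downarrow0$. Since $1-L$ is concave and vanishes at zero, the resulting bound is at most $\alpha/(1-2\tau^2)=\alpha/(2\rho^2-1)$.

If (5) holds, Lemma 2(b) applies at $t_\alpha-\eta$ for all small $\eta$, and it gives $\limsup W_{g,n}\le\alpha$. With equal scales, $\max D_{ij}$ is the range of $g$ standard normal variables. The error rate then tends to $\alpha$ by Lemma 1(b) and (A6), so $W_{g,n}\to\alpha$.

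Finally, an admissible $p$ exists because $\tau^2<1/2$. Condition (5) holds for small $\alpha$ because $-L'(s)/L(s)\to\infty$ as $s\downarrow0$. ∎

*Proof of Theorem 3.* By Theorem 1, the assumptions of Theorem 2(b) hold and $\tau^2\le1/4$. Taking $p=7/5$ gives $k_p\le35/12<2.92$. The values $K_0(0.3)\approx1.3725$ and $K_1(0.3)\approx3.0560$ show that $1-L>0.083$ and $-L'/L>2.99$ at $s=0.0225$. As $-L'/L$ is decreasing, (5) holds for $\alpha\le0.08$.

For normal errors, $c=\sqrt3/\pi$ and $\kappa^2=2/(\pi\sqrt3)$. Thus $\tau^2=1-3\sqrt3/(2\pi)$ and $k_2<1.13$. The values $K_0(1.3)\approx0.2782$ and $K_1(1.3)\approx0.3725$ show that $1-L>0.51$ and $-L'/L>1.14$ at $s=0.4225$. So (5) holds for $\alpha\le1/2$. ∎

*Proof of Theorem 4.* By Theorem 1 and Lemma 1, with probability tending to one no pair with different scales is rejected. Within class $l$, the range of the $X_i(0)$, centered at $2b$ and multiplied by $h$, converges to $\Gamma_l+\Gamma_l'+2\log p_l$. Here all the $\Gamma_l$ and $\Gamma_l'$ are independent standard Gumbel variables. With (A6), this gives the stated limit. Moreover,
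$$\max_l(\Gamma_l+\Gamma_l'+2\log p_l)\le\max_l(\Gamma_l+\log p_l)+\max_l(\Gamma_l'+\log p_l).$$
The right side has cdf $L(e^{-t})$, and with positive probability it exceeds $t_\alpha$ while the left side does not. The limit is therefore less than $\alpha$.

For the other two tests, consider the class with the largest scale $\sigma_*$. Standardized sums of independent, identically distributed variables with an exponential moment have tail probabilities asymptotic to the normal ones up to $o(n^{1/6})$, by Cramér's theorem (Petrov, 1975, Chapter VIII). Since $b=o(n^{1/6})$, the range of such sums over the class is $\{2+o_p(1)\}b$.

For least squares, the MSE converges to a limit smaller than $\sigma_*^2\mathrm{Var}\,\varepsilon$. The FWER therefore tends to one.

For overall ranking, use the scores $\text{rank}/(gn)$, and put $F_*=g^{-1}\sum F_j$ and $\hat F_*=g^{-1}\sum\hat F_j$. The mean score of group $i$ is
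$$\int\hat F_*\,dF_i+\int F_*\,d(\hat F_i-F_i)+g^{-1}\sum_j\Delta_{ij}.$$
The first term is constant on the class. The last is $o_p(b/\sqrt n)$ uniformly in $i$, by (A4) and $|\Delta_{ii}|\le2\|\hat F_i-F_i\|_\infty$. The middle term is a centered mean of $n$ variables with variance $\mathrm{Var}\,F_*(\sigma_*\varepsilon)$.

The variances $E\{F_*(\sigma_i\varepsilon)-\frac12\}^2$ average to $1/12$ over the groups and increase strictly with $\sigma_i$. Hence $\mathrm{Var}\,F_*(\sigma_*\varepsilon)>1/12$. The MSE of the scores is at most their total sum of squares divided by $g(n-1)$, which tends to $1/12$. Again the FWER tends to one. ∎

*Proof of Theorem 5.* (a) Let $a=\lim n/(n+n')\ne1/2$, and let $e^\delta$ be the ratio of the first scale to the second. The expansion and coupling in Lemma 1(b), applied with the two sample sizes, give
$$T_{ij}=\sqrt{1-a}\,X_i(\delta)-\sqrt a\,X_j(-\delta)+o_p(b)$$
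uniformly for $i$ in the first half and $j$ in the second.

The vector $(v(\delta),v(-\delta))$ moves continuously from $(0,\sqrt3)$ to $(\sqrt3,0)$. It is therefore proportional to $(\sqrt{1-a},\sqrt a)$ at some $\delta$, and $\delta\ne0$ because $a\ne1/2$. For this $\delta$, (A1) shows that the largest statistic between the halves is $\{\sqrt{2+w}+o_p(1)\}b$, with $w>0$. The critical value is asymptotic to $\sqrt2\,b$.

(b) By Lemma 1(b), $\max_i\sqrt2\,T_{ig}=\{v(\delta)+o_p(1)\}b$, and $v(\delta)>1$. The critical value on this scale is $b+O(1)$. ∎

*Proof of Theorem 6.* Fix $g$, the scales and a pair $(i,j)$. Let $U(t)$ be the statistic $U_{ij}$ computed after alignment by $\beta+t/\sqrt n$. Its kernel is
$$1\{\sigma_i\varepsilon_{ik}-\sigma_j\varepsilon_{jl}>(x_{ik}-x_{jl})^Tt/\sqrt n\},$$
which has mean $1/2$ by symmetry.

For $t$ within $\eta$ of a fixed $t_0$, this kernel lies between the two kernels obtained by adding $\pm C\eta/\sqrt n$ to the threshold at $t_0$, since the covariates are bounded. As $f$ is bounded, these two kernels have means $\frac12+O(\eta/\sqrt n)$. Each differs from the kernel at $t=0$ with probability $O(n^{-1/2})$.

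A two-sample U-statistic with samples of size $n$ has variance at most $1/n$ times that of its kernel. Covering a compact set by finitely many balls of radius $\eta$ and letting $\eta\downarrow0$ therefore gives $\sup_t|U(t)-U(0)|=o_p(n^{-1/2})$ on that set. So alignment by $\hat\beta$ changes $U_{ij}$ by $o_p(n^{-1/2})$.

By the Glivenko–Cantelli theorem, the aligned scores differ uniformly by $o_p(1)$ from the scores of the true errors. The latter are bounded and independent of the covariates, so the fitted covariate coefficients are $o_p(1)$. Since $\bar x_i-\bar x_j=O_p(n^{-1/2})$, the regression adjustment changes the difference of mean scores by $o_p(n^{-1/2})$ and its variance factor by a multiple $1+o_p(1)$. Each residual mean square tends to $1/12$.

By the expansion in Lemma 1(b) and the central limit theorem, $(\sqrt2\,T_{ij})$ converges in law to $(D_{ij})$. The limiting FWER is thus $P(\max D_{ij}>q)$. The proofs of Theorems 2(b) and 3 show that its supremum over $\theta$ tends to $\alpha$ as $g\to\infty$. ∎
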